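# Score-Calibrated Flow Needs Exponentially Many Euler Steps on a Mixture of Three Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Calibrated Flow (SCF) learns a sampler for an unnormalized density by regressing on its own endpoints. Under the conditions of Li et al. (2026a), its only fixed point is the ideal flow that conditional flow matching (CFM) would learn from target samples. This guarantee assumes that the endpoints come from an exactly solved ordinary differential equation. We show that, with Euler endpoints, it can fail until the number of steps is exponentially large. For a one-dimensional mixture of three unit-variance Gaussians at spacing $R$, CFM attains $\chi^2$ error below $1/5$ with $100R^4$ steps. Every self-consistent SCF sampler with at most $e^{bR^2}$ steps has $\chi^2$ error at least $1/5$, where $b>0$ is an absolute constant. The bound holds with exact scores and exact population regression, for the SCF coefficient schedule with any cap of at least $R^8$. We also show that repeated refitting loses accuracy even when it starts from the target itself.

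## 1 Introduction

Flow models are attractive as samplers and policies because they can represent several modes and generate samples in few steps. When only an unnormalized density is known, Li et al. (2026a) train such a model by combining its own endpoints with the target score. They prove that the resulting self-consistency equation identifies the ideal CFM velocity. Their experiments use between 6 and 50 function evaluations per sample, and an ablation finds little sensitivity to this number.

It is natural to expect that the theory extends to a discretized sampler at the usual cost of discretization. However, the solver plays different roles in the two methods. In CFM it is used after training, so its error is paid once. In SCF it produces the training data, so its error enters the fixed-point equation. The target score must cancel that error at equilibrium.

In this paper, we prove that this cancellation can require exponentially many steps. The argument compares two flows of mass between neighboring modes. Each pass through an $N$-step Euler sampler moves mass of order $R/N$ into the middle mode. The target score can return only an exponentially small amount, because it detects incorrect weights only in the valleys. The main difficulty is to exclude compensation by other means, such as deforming the modes or shifting the first step.

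We make three contributions.

1. **An exponential separation from flow matching.** No accurate self-consistent sampler exists with $N\le e^{bR^2}$ steps, although polynomially many suffice for CFM (Proposition 3.2 and Corollary 3.4).

2. **An obstruction independent of the target weights.** We identify a region of mode weights that no self-consistent law with Gaussian-type tails can occupy. The region is the same for all target weights bounded away from zero (Theorem 3.3).

3. **Loss of accuracy during training.** Within $O(1+N/R)$ rounds of exact refitting, either the outer modes nearly disappear or the law loses its Gaussian-type tails (Theorem 3.5).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Background

### 2.1 The Target Density

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\bar\Phi=1-\Phi$. For $R\ge1$ and positive probability weights $w=(w_{-1},w_0,w_1)$, define
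$$
\pi_w(x)=\sum_{i=-1}^{1}w_i\,\varphi(x-iR).
$$
The target is $\pi=\pi_u$ for some weights $u$. We measure error by $\chi^2(\rho\|\pi)=\int\rho^2/\pi-1$.

### 2.2 Flow Matching

We use the interpolant $X_t=tX_1+(1-t)X_0$, with independent $X_0\sim\mathcal N(0,1)$ and $X_1\sim\rho$. The ideal CFM velocity is $v_t^\rho(x)=\mathbb E[X_1-X_0\mid X_t=x]$. The $N$-step Euler sampler of a field $v$ returns $Y_N$, where
$$
Y_{k+1}=Y_k+\tfrac1N v_{t_k}(Y_k),\qquad t_k=k/N,\qquad Y_0\sim\mathcal N(0,1). \tag{1}
$$

### 2.3 Score-Calibrated Flow

Given the law $\rho$ of the generated endpoints, the SCF fixed-point equation is
$$
(\lambda_t+\zeta_t)v_t(x)=\mathbb E_\rho\!\left[\zeta_t\frac{X_1-x}{1-t}+\lambda_t\Big(\frac xt+\frac{1-t}{t^2}(\log\pi)'(X_1)\Big)\,\Big|\,X_t=x\right]. \tag{2}
$$
Li et al. (2026a, Appendix B.4) propose the coefficients
$$
\lambda_t=\eta t^2,\qquad \zeta_t=\eta\min\{Ct^2,(1-t)^2\},\qquad \eta>0.
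$$
We call $C$ the *cap* and also allow $C=\infty$. Every finite cap satisfies the coefficient condition of their uniqueness theorem (Theorem 3.5 there).

The cap is *inactive* at $t$ if $Ct^2\ge(1-t)^2$. It is inactive at all positive grid times exactly when $C\ge(N-1)^2$, as it is for their choices $C=10^4$ and $N\le50$. At such times, (2) becomes
$$
v_t(x)=\frac{(2t-1)x+(1-t)\,\mathbb E_\rho[H(X_1)\mid X_t=x]}{t^2+(1-t)^2},\qquad H(x):=x+(\log\pi)'(x). \tag{3}
$$

## 3 A Lower Bound on the Number of Sampling Steps

We first formulate self-consistency for the Euler sampler. We then exclude accurate fixed points and describe what happens under repeated refitting.

### 3.1 Self-Consistency with Euler Endpoints

A law $\rho$ is *$N$-step self-consistent* if it is the output law of (1) for a field $v$ with two properties:

- Equation (2), formed with this same $\rho$, holds at $t_1,\dots,t_{N-1}$.
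- The first step has the form $v_0(x)=\mu-x$ for some $\mu\in\mathbb R$.

The first step needs a convention because (2) is posed on $(0,1)$. Every ideal flow has this form at time zero, and the continuous extension of the SCF update preserves it. For finite $C$, that update adds the constant $\eta\,\mathbb E_\rho[(\log\pi)']$. For $C=\infty$, it relaxes $v_0$ toward $\mathbb E_\rho[H]-x$. We leave $\mu$ free, so both cases are covered. No model class is imposed at positive times.

**Proposition 3.1.** *If $u_{-1}=u_1$ and $C\ge(N-1)^2$, a symmetric $N$-step self-consistent law exists, with $\mu=0$.*

The next bound provides the comparison with training on target samples.

**Proposition 3.2.** *For $N\ge4$, the output law $\rho$ of (1) with $v=v^\pi$ satisfies $\rho\le e^{16R^4/N}\pi$. In particular, $\chi^2(\rho\|\pi)<1/5$ when $N\ge100R^4$.*

### 3.2 Nonexistence of Accurate Fixed Points

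Let $V_{-1}=(-\infty,-R/2]$, $V_0=(-R/2,R/2]$ and $V_1=(R/2,\infty)$. The *mode weights* of $\rho$ are $w_i(\rho)=\rho(V_i)$. We call $\rho$ *$K$-localized* if
$$
\rho\{x:\min_i|x-iR|\ge y\}\le Ke^{-y^2/K}\qquad\text{for all }y\ge0.
$$
The target gives this set mass at most $e^{-y^2/2}$. By Hölder's inequality, a bound on any Rényi divergence of order greater than one therefore implies localization, with $K$ independent of $R$. In particular, $\chi^2(\rho\|\pi)\le1$ implies that $\rho$ is $4$-localized.

**Theorem 3.3.** *For every $K\ge1$ and $\varepsilon\in(0,1/4]$, there exist $b>0$ and $R_0$ with the following property. Suppose that*
$$
R\ge R_0,\qquad \min_i u_i\ge\varepsilon,\qquad N\le e^{bR^2},\qquad C\ge\min\{(N-1)^2,R^8\}. \tag{4}
$$
*Then no $N$-step self-consistent law $\rho$ is $K$-localized and satisfies*
$$
\varepsilon\le w_i(\rho)\le w_0(\rho)+b\qquad\text{for both }i=-1,1. \tag{5}
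$$

The region (5) does not involve the target weights. Placing the target inside it gives the lower bound.

**Corollary 3.4.** *There are absolute constants $b>0$ and $R_0$ such that the following holds whenever $R\ge R_0$, $N\le e^{bR^2}$ and $C\ge\min\{(N-1)^2,R^8\}$. For $u=(\frac15,\frac35,\frac15)$, every $N$-step self-consistent law satisfies*
$$
\chi^2(\rho\|\pi)\ge\tfrac15.
$$
*For equal weights, every such law satisfies $\chi^2(\rho\|\pi)\ge b^2$.*

The corollary needs no localization assumption, since a law that is not $4$-localized already has $\chi^2$ error greater than one. It covers every solution, so better initialization or longer optimization cannot produce an accurate fixed point.

### 3.3 Learning from Self-Generated Euler Samples

One *round* of refitting freezes $\rho_n$, solves (2) at the positive grid times, and lets $\rho_{n+1}$ be the resulting Euler law. When the target and $\rho_n$ are symmetric, the SCF update leaves $v_0(x)=-x$ unchanged, and we use this first step.

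**Theorem 3.5.** *The constants in Theorem 3.3 can be chosen so that the following also holds. Assume (4), $u_{-1}=u_1$ and $C\ge(N-1)^2$. Start from $\rho_0=\pi_w$ with $w_{-1}=w_1\le1/3$. Then, for some $n\le1+N/(bR)$, either $\rho_n$ is not $K$-localized or $w_{\pm1}(\rho_n)<\varepsilon$.*

For the equally weighted target, we may start from $\rho_0=\pi$. The first round then returns exactly $v^\pi$, yet the theorem with $K=4$ and $\varepsilon=1/12$ shows that a later round has $\chi^2$ error at least one.

The drift can also oppose the target. If $u=(0.49,0.02,0.49)$ and training starts from equal weights, the proof shows that the outer weights decrease in every round until one of the two alternatives occurs.

## 4 Implications for Generative Online Reinforcement Learning

At a fixed state, the SCF actor targets a Boltzmann density in latent action space. Our examples arise by choosing the critic so that this density is $\pi_u$. The final $\tanh$ map is a bijection and preserves $\chi^2$ divergence. Thus, even with a fixed and exact critic, a self-consistent Euler actor may need exponentially many steps to approximate the soft policy improvement in this divergence. This is an asymptotic statement about the policy distribution, and it does not contradict the reported benchmark returns.

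## 5 Conclusion

We proved an exponential gap between the Euler steps needed to sample from an ideal flow and those needed to make an accurate sampler self-consistent. The proof uses a uniform grid and gives no numerical values for $b$ and $R_0$. We do not prove a matching upper bound or an unconditional lower bound in total variation. Higher-order solvers, and active caps smaller than $R^8$, also remain open.

## A Related Work

### A.1 Samplers Trained with the Target Score

**Fixed-point training.** SCF belongs to a family of methods that regress on self-generated endpoints (Havens et al., 2025, 2026; Blessing et al., 2026; Li et al., 2026b). The closest result to ours is the continuous-time uniqueness theorem of Li et al. (2026a). He et al. (2026) prove convergence for a population iteration on discrete spaces that uses tempered importance weights. We study an unweighted equation with the numerical solver inside it.

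**Blindness to mode weights.** It is well known that scores barely distinguish the weights of separated modes (Wenliang and Kanagawa, 2020). This limits score matching (Koehler et al., 2023), the estimation of log-densities (Grenioux and Noble, 2026), and the speed of local sampling dynamics (McBride et al., 2026). Our argument uses this idea. Blindness alone produces approximate solutions with wrong weights, while leaving the correct solution in place. We show that the solver eliminates every accurate exact solution.

### A.2 Discretization and Recursive Training

**Euler error.** Obzherin and Khrulkov (2026) and Liu et al. (2026) analyze the Euler error of generative flows. Lin et al. (2026) observe that few-step generation favors dominant modes. These works concern one pass through a given model. Here the model adapts to the solver's output, and Proposition B.3 controls that adaptation.

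**Model collapse.** Bertrand et al. (2024) study the stability of retraining with fresh data. Khelifa et al. (2026) characterize collapse caused by truncating the diffusion, and Zhang et al. (2026) study the loss of rare modes. In our setting, every round has access to the exact target score.

## B Proofs of Theoretical Results

Appendix B.1 fixes coordinates, and Appendix B.2 proves the two positive results. Appendices B.3–B.5 develop the estimates that Appendix B.6 combines into the lower bounds.

### B.1 Coordinates

We use angular coordinates, as in Salimans and Ho (2022). Set $\sigma_t^2=t^2+(1-t)^2$ and
$$
(\sin\theta_k,\cos\theta_k)=\frac{(t_k,1-t_k)}{\sigma_{t_k}},\qquad \Delta_k=\theta_{k+1}-\theta_k,\qquad \ell_k=\sin\Delta_k\cos\theta_k,
$$
$$
r_k=\sin\theta_k,\qquad s_k=Rr_k,\qquad h=R/N.
$$
Since $d\theta/dt=\sigma_t^{-2}\in[1,2]$, we have $\ell_k\le\Delta_k\le2/N$ and $t_k\le r_k\le\sqrt2\,t_k$. The angles $\Delta_k$ sum to a right angle, and for $N\ge2$ none exceeds half of it. Hence $\cos^2\Delta_k\ge1/2$, and concavity of $\log\cos$ gives $\prod_k\cos\Delta_k\ge1/2$.

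For weights $w$, define
$$
p_s(z)=\sum_iw_i\varphi(z-is),\qquad F_s(z)=\sum_iw_i\Phi(z-is),\qquad m_s(z)=\frac{\sum_i i\,w_i\varphi(z-is)}{p_s(z)}.
$$
Thus $m_s$ is the posterior mean of the label $i$, and $m_s'=s\operatorname{Var}(i\mid z)\in[0,s]$. The function $H$ equals $Rm_R$ computed with weights $u$, so it is increasing and $|H|\le R$. It is nearly constant on each mode. This is the cancellation between denoising and target-score terms familiar from De Bortoli et al. (2024).

In the coordinate $z_k=Y_k/\sigma_{t_k}$, an Euler step of (3) is
$$
T_k(z)=z\cos\Delta_k+\ell_kM_k(z),\qquad M_k(z)=\mathbb E_\rho\big[H(X_1)\mid r_kX_1+\sqrt{1-r_k^2}\,X_0=z\big].
$$
This follows from $\sin\Delta_k=1/(N\sigma_{t_k}\sigma_{t_{k+1}})$ and $\cos\Delta_k=(\sigma_{t_k}^2+(2t_k-1)/N)/(\sigma_{t_k}\sigma_{t_{k+1}})$. Moreover,
$$
|M_k|\le R,\qquad M_k'(z)=\frac{r_k}{1-r_k^2}\operatorname{Cov}(H(X_1),X_1\mid z)\ge0, \tag{6}
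$$
so $T_k$ is an increasing bijection.

Under $\pi_w$, Gaussian conditioning gives $\mathbb E[X_1\mid z]=r_kz+(1-r_k^2)Rm_{s_k}(z)$. The Euler step of $v^{\pi_w}$ is therefore
$$
T_k^w(z)=z\cos\Delta_k+\ell_kRm_{s_k}(z).
$$
Given $\rho$, take $w=w(\rho)$, set $T_0:=T_0^w$, and let $T=T_{N-1}\circ\cdots\circ T_0$. For $N\ge2$, the free constant $\mu$ amounts to a shift of the source. If the cap is inactive at all positive grid times, the output is $T(Y_0+a)$ for some $a\in\mathbb R$.

We will repeatedly use the identity
$$
z\cos\phi+M\sin\phi\cos\theta-iR\sin(\theta+\phi)=(z-iR\sin\theta)\cos\phi+(M-iR)\sin\phi\cos\theta. \tag{7}
$$
It shows that, during the step $T_k^w$ from $z$, the displacement from center $i$ follows
$$
y_i(\phi)=(z-is_k)\cos\phi+B_i\sin\phi,\qquad B_i=R\cos\theta_k\,(m_{s_k}(z)-i),\qquad 0\le\phi\le\Delta_k. \tag{8}
$$
Note that $\ddot y_i=-y_i$ and $|B_i|\le2R$.

### B.2 Existence and the Flow Matching Bound

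**Proof of Proposition 3.1.** The symmetric laws with second moment at most $(1+2R)^2$ form a convex, weakly compact set. One round with $\mu=0$ maps this set into itself, because it preserves symmetry and $|Y_N|\le|Y_0|+2R$. Each $M_k(z)$ is a ratio of Gaussian convolutions with positive denominator, and is jointly continuous in $(\rho,z)$. The round is therefore weakly continuous. The Schauder–Tychonoff theorem gives a fixed point. ∎

**Proof of Proposition 3.2.** Take $w=u$, and fix $k$ and $z$. Put $B=R\cos\theta_k\,m_{s_k}'(z)\in[0,R^2]$ and
$$
J(\phi)=\cos\phi+B\sin\phi,\qquad \Lambda(\phi)=\log\sum_iw_i\varphi(y_i(\phi))+\log J(\phi).
$$
The formula for $m_s'$ gives $\Lambda'(0)=0$.

Since $\phi\le1/2$, convexity of log-sum-exp bounds the second derivative of the first term below by
$$
\min_i(y_i^2-\dot y_i^2)\ge-\max_i\frac{B_i^2}{\cos2\phi}\ge-8R^2.
$$
Also $(\log J)''=-1-(\dot J/J)^2\ge-1-R^4$. Thus $\Lambda''\ge-10R^4$, and
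$$
p_{s_{k+1}}(T_k^wz)\,(T_k^w)'(z)\ge e^{-5R^4\Delta_k^2}p_{s_k}(z).
$$
Multiply these inequalities along a trajectory and use $\sum_k\Delta_k^2\le16/(5N)$. The change-of-variables formula gives $\rho\le e^{16R^4/N}\pi$. Finally, $\chi^2(\rho\|\pi)\le\sup(\rho/\pi)-1$ and $e^{0.16}-1<1/5$. ∎

### B.3 Discretization Error and Feedback

From now on, $\min_iu_i\ge\varepsilon$, $R$ is sufficiently large, and $N\le e^{R^2/10}$. The constants $c>0$ and those in $\lesssim$ and $O(\cdot)$ depend only on $K$ and $\varepsilon$, and may change between occurrences.

**Proposition B.1.** *Suppose that $C\ge(N-1)^2$. Form (3) from any law and use any $\mu$. If the Euler output is $K$-localized and both outer weights are at least $\varepsilon$, then $h\le h_0$ for a constant $h_0=h_0(K,\varepsilon)\ge1$.*

*Proof.* For $N=1$ the output is constant, so $N\ge2$. Localization gives $y\lesssim1$ such that each of the events $z_N\ge R-y$ and $z_N\le-R+y$ has probability at least $\varepsilon/2$. By (6) and (7), with $P=\prod_{k\ge1}\cos\Delta_k\ge1/2$,
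$$
z_N-R\le P(z_1-s_1),\qquad z_N+R\ge P(z_1+s_1).
$$
Hence $z_1\ge s_1-2y$ and $z_1\le-s_1+2y$ each have probability at least $\varepsilon/2$. Since $z_1$ is Gaussian with variance at most one, $h\le s_1\lesssim1$. ∎

Through Appendix B.5, assume that $h\le h_0$ and that $\rho$ is $K$-localized with mode weights $w_i\ge\varepsilon$. Write $F^\rho$ for its distribution function, and define its *shape error* by
$$
\delta=\sup_x|F^\rho(x)-F_R(x)|.
$$
We split each step into a discretization error and a feedback term:
$$
e_k(z)=F_{s_{k+1}}(T_k^wz)-F_{s_k}(z),\qquad f_k(z)=F_{s_{k+1}}(T_kz)-F_{s_{k+1}}(T_k^wz).
$$
Along any trajectory $z_{k+1}=T_k(z_k)$,
$$
F_{s_k}(z_k)-\Phi(z_0)=\sum_{j<k}\big(e_j(z_j)+f_j(z_j)\big). \tag{9}
$$

**Proposition B.2.** *For all $i$, $z$ and $k<N$, with $s=s_k$,*
$$
e^{-(z-is)^2/5}\big(|m_s(z)-i|+|M_k(z)/R-i|\big)\lesssim e^{-cs^2}. \tag{10}
$$
*Moreover, for every $S\ge0$,*
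$$
\sum_{k:\,s_k\ge S}\|e_k\|_\infty\lesssim h\big(R^{-1}+e^{-cS^2}\big). \tag{11}
$$

*Proof.* If $|z-is|>s/8$, the Gaussian factor gives (10). Otherwise, the other centers are at distance at least $7s/8$ from $z$, which gives the bound for $m_s$.

For $M_k$, points with $|x-iR|\le R/24$ carry $\rho$-mass at least $\varepsilon/2$ and satisfy $|z-r_kx|\le4s/24$. Points with $|x-iR|>R/3$ satisfy $|z-r_kx|\ge5s/24$, so their posterior probability is at most $2\varepsilon^{-1}e^{-s^2/128}$. The bound follows because
$$
|H(x)-iR|\lesssim Re^{-R^2/6}\qquad\text{when }|x-iR|\le R/3. \tag{12}
$$

To prove (11), apply Taylor's formula to $\sum_iw_i\Phi(y_i(\phi))$. Its derivative at zero vanishes by the definition of $m_s$. Therefore
$$
e_k(z)=-\int_0^{\Delta_k}(\Delta_k-\phi)\sum_iw_i\,y_i\varphi(y_i)(1+\dot y_i^2)\,d\phi. \tag{13}
$$
By (8), $|y_i|\ge|z-is|/\sqrt2-4h$ and $\dot y_i^2\le(z-is)^2+B_i^2$. Each summand is thus $O(1+e^{-(z-is)^2/5}B_i^2)$. Now (10) gives $\|e_k\|_\infty\lesssim N^{-2}+h^2e^{-cs_k^2}$. Summing and using $s_k\ge kh$ proves (11). ∎

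The next estimate shows that a shape error has only a small effect on the output, and that the target weights have an exponentially small effect.

**Proposition B.3.** *For every $\xi>0$ there is $c_\xi>0$ such that, for $R$ sufficiently large in terms of $K,\varepsilon,\xi$,*
$$
\sum_k\|f_k\|_\infty\le\xi\delta+e^{-c_\xi R^2}.
$$

*Proof.* We have $f_0=0$. Fix $k\ge1$ and $z$. Write $r=r_k$, $s=s_k$, $M=M_k(z)$, $m=m_s(z)$ and $d=\min_i|z-is|$.

By (7), every point between $T_kz$ and $T_k^wz$ is at distance at least $d\cos\Delta_k-4h$ from every center $is_{k+1}$. Thus
$$
|f_k(z)|\le\tfrac2N\,\varphi\big((d\cos\Delta_k-4h)_+\big)\,|M-Rm|.
$$
Applying (10) at the nearest center gives $|f_k(z)|\lesssim he^{-c(s^2+d^2)}$. This is $O(he^{-cR^2})$ if $r>1/2$ or $d>R$. In the remaining case, $d(1-\cos\Delta_k)\lesssim1$ and $p_s(z)\ge\varepsilon\varphi(d)$, so
$$
|f_k(z)|\lesssim N^{-1}e^{O(d)}\,p_s(z)|M-Rm|. \tag{14}
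$$

Let $g(x)$ be the density of $\mathcal N(rx,1-r^2)$ at $z$, and set
$$
D_i(x)=\rho\big(V_i\cap(-\infty,x]\big)-w_i\Phi(x-iR).
$$
Then $|D_i|\le\delta+O(e^{-R^2/8})$ on $V_i$. Localization gives $|D_i(x)|\lesssim e^{-c(x-iR)^2}$ everywhere.

By definition, $\int g(H-M)\,d\rho=0$. By (12) and localization, replacing $H$ with $iR$ on each $V_i$ changes this integral by $O(e^{-cR^2})$. Also $\int g(x)\varphi(x-iR)\,dx=\varphi(z-is)$. Subtracting and integrating by parts yields
$$
p_s(z)(M-Rm)=\sum_i(M-iR)\int g'(x)D_i(x)\,dx+O(e^{-cR^2}). \tag{15}
$$

Since $r\le1/2$, we have $|g'(x)|\lesssim re^{-(z-rx)^2/3}$. Fix a small $\nu>0$ and split the integral at $|x-iR|=\nu R$. On the inner interval, $(z-rx)^2\ge\frac34(z-is)^2-3\nu^2s^2$. Hence
$$
\Big|\int g'D_i\Big|\lesssim\nu\delta s\,e^{-(z-is)^2/4+\nu^2s^2}+e^{-c\nu^2R^2}.
$$
Substitute this into (14) and (15). Using $d\le|z-is|$, $d\le R$ and (10), we obtain, for small enough $\nu$,
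$$
|f_k(z)|\lesssim\nu\delta\,hs_ke^{-cs_k^2}+he^{O(R)-c\nu^2R^2}.
$$
Finally, $\sum_khs_ke^{-cs_k^2}\lesssim1$ and $Nh=R$. Choosing $\nu$ sufficiently small in terms of $\xi$ completes the proof. ∎

### B.4 The Direction of the Bias

We first show that the ideal trajectory separating the middle and right modes is convex. An Euler step from it therefore falls toward the middle mode.

**Proposition B.4.** *Let $w$ be positive weights with $w_1\le w_0$. Define $\psi(s)$ by $F_s(\psi(s))=1-w_1$, and let*
$$
A(s)=\sum_iw_i(\psi-is)\,\varphi(\psi-is)\,\big(m_s(\psi)-i\big)^2.
$$
*Then, for $s\ge0$ and $\gamma\ge0$,*
$$
\psi'=m_s(\psi),\qquad p_s(\psi)\psi''=A(s)>0,\qquad m_s(\psi-\gamma)\le e^{-\gamma s}/w_0.
$$

*Proof.* Differentiating the defining equation twice gives the two identities. Write $z=\psi(s)$, $y=s-z$ and $q_i=w_i\varphi(z-is)$. The defining equation reads
$$
w_1\bar\Phi(y)=w_0\bar\Phi(z)+w_{-1}\bar\Phi(z+s). \tag{16}
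$$
Since $w_1\le w_0$, it implies $y<z$ and hence $z>0$. Expanding $m_s=(q_1-q_{-1})/p_s$ gives
$$
\begin{aligned}
p_s(z)^2A(s)={}&q_0q_1(zq_1-yq_0)+4q_{-1}q_1\big((z+s)q_1-yq_{-1}\big)\\
&+q_0q_{-1}\big(zq_{-1}+(z+s)q_0\big)+6z\,q_{-1}q_0q_1.
\end{aligned}
$$
All four terms are positive if $y\le0$. Suppose that $y>0$. The function
$$
\frac{x\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-t-t^2/(2x^2)}\,dt
$$
increases on $(0,\infty)$. Thus (16) implies $q_1/y\ge q_0/z+q_{-1}/(z+s)$, and the first two terms are again positive.

For the last claim, (16) gives $w_1\bar\Phi(y)\le\bar\Phi(z)$. Since $\varphi/\bar\Phi$ increases on $\mathbb R$, it follows that $q_1\le\varphi(z)$, so $q_1/q_0\le1/w_0$. Moving left by $\gamma$ multiplies this ratio by $e^{-\gamma s}$, and the ratio bounds $m_s$ from above. ∎

**Proposition B.5.** *There is $b_0\in(0,1/8]$, depending only on $K$ and $\varepsilon$, such that the following holds for large $R$. If $w_{\pm1}\le w_0+b_0$ and $\sum_k\|f_k\|_\infty\le b_0h$, then*
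$$
\Phi\big(T^{-1}(R/2)\big)\ge1-w_1+b_0h,\qquad \Phi\big(T^{-1}(-R/2)\big)\le w_{-1}-b_0h.
$$

*Proof.* By reflection, it suffices to prove the first inequality. Suppose that it fails along a sequence with $b_0\to0$ and $R\to\infty$. Pass to a subsequence on which $h\to\bar h\in[0,h_0]$ and the weights converge. The limiting weights satisfy $w_1\le w_0$, and we use them to define $\psi$ and $A$.

Start a trajectory at $z_0=\Phi^{-1}(1-w_1+b_0h)$. Failure of the inequality means that $z_N>R/2$, so $F_R(z_N)\ge1-w_1-e^{-R^2/8}$. Since $e^{-R^2/8}=o(h)$, equation (9) gives
$$
\liminf h^{-1}\sum_ke_k(z_k)\ge0. \tag{17}
$$
We contradict (17) in two cases.

*Case $\bar h=0$.* By (9) and (11), $F_{s_k}(z_k)=1-w_1+O(h)$ for all $k$. Fix $S$. Uniformly over $s_k\le S$, we have
$$
z_k-\psi(s_k)\to0,\qquad R\Delta_k/h\to1,\qquad (s_{k+1}-s_k)/h\to1.
$$
Equation (13) then gives $e_k(z_k)=-\frac12h^2(A(s_k)+o(1))$. Together with (11),
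$$
\limsup h^{-1}\sum_ke_k(z_k)\le-\frac12\int_0^SA(s)\,ds+O(e^{-cS^2}).
$$
The right side is negative for large $S$.

*Case $\bar h>0$.* For fixed $k$, we have $s_k\to k\bar h$, $R\ell_k\to\bar h$, $\cos\Delta_k\to1$ and $\|f_k\|_\infty\to0$. Since the limiting distribution functions are strictly increasing, induction gives $z_k\to\bar z_k$, where
$$
\bar z_0=\psi(0),\qquad \bar z_{k+1}=\bar z_k+\bar h\,m_{k\bar h}(\bar z_k).
$$
The curve $\psi$ is strictly convex and $m_s$ is nondecreasing. Hence the gap $\psi(k\bar h)-\bar z_k$ is increasing, and it is at least some $\gamma>0$ for $k\ge1$. Proposition B.4 gives $\bar z_{k+1}-\bar z_k\le\bar he^{-\gamma k\bar h}/w_0$. Thus $L:=\sup_k\bar z_k$ is finite.

Use (9) for the first $k$ terms and (11) for the rest. This yields
$$
\limsup\sum_je_j(z_j)\le-w_0\bar\Phi(L)+\Phi(L-k\bar h)+O(e^{-c(k\bar h)^2}),
$$
which is negative for large $k$. ∎

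### B.5 An Active Cap

When a large cap is active, its effect is a shift of the source, up to a negligible error.

**Proposition B.6.** *Suppose that $R^8\le C<(N-1)^2$ and that $\rho$ is $N$-step self-consistent. Let $T$ be defined from (3) as above. There is $a\in\mathbb R$ such that*
$$
\sup_x\big|F^\rho(x)-\Phi(T^{-1}(x)-a)\big|\lesssim R^{-3}\delta+e^{-cR^2}.
$$

*Proof.* Let $1\le k<k_0$ be the indices at which the cap is active. At these indices, $r_k\le R^{-4}$. Solving (2) shows that the actual step is
$$
z_{k+1}=T_k(z_k)+\omega_kG_k(z_k),
$$
where
$$
G_k(z)=M_k(z)-\frac{\mathbb E_\rho[X_1\mid z]-r_kz}{1-r_k^2},\qquad 0\le\omega_k=\ell_k\Big(\frac1{(1+C)r_k^2}-1\Big)\le\frac{2}{R^8Nr_k^2}.
$$

*Posterior estimates.* With $r=r_k$, the posterior is $\rho$ tilted by $\exp\{(rzx-r^2x^2/2)/(1-r^2)\}$. Its normalizer is $\gtrsim e^{-4Rr|z|}$. Localization gives $\rho(|x|\ge y)\le Ke^{-y^2/(4K)}$ for $y\ge2R$. Splitting at a large constant multiple of $R+r|z|$ shows that $\mathbb E[|X_1|\mid z]\lesssim R+r|z|$. With (6), this gives
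$$
|G_k(z)|\lesssim R+r|z|,\qquad M_k'(z)\lesssim rR(R+r|z|). \tag{18}
$$

When $r|z|\le1/R$, we have the sharper bound
$$
|G_k(z)|+|G_k'(z)|/r\lesssim\delta':=R^2\delta+e^{-cR^2}. \tag{19}
$$
To see this, note that
$$
G_k'(z)=\frac r{1-r^2}\Big[1+\operatorname{Cov}\Big(H(X_1)-\frac{X_1}{1-r^2},\,X_1\,\Big|\,z\Big)\Big].
$$
Both $G_k$ and $G_k'$ vanish when the law and the target are both $\pi_w$. Changing the target to $\pi_u$ changes the posterior moments by $O(e^{-cR^2})$, by (12). On $[-2R,2R]$, the tilt is bounded above and below and has bounded variation, while $x$ and $H$ have size and variation $O(R)$. By integration by parts, changing the law to $\rho$ therefore changes each moment of degree $j\le2$ in $(x,H)$ by $O(R^j\delta+e^{-cR^2})$, including the tails. This proves (19).

*Trajectories stay where (19) applies.* Since $w_0\ge\varepsilon$, some actual trajectory $\bar z_k$ starts and ends in $[-R,R]$. The steps from $k_0$ onward and (6) give $|\bar z_{k_0}|\le6R$. For $1\le k<k_0$, (18) gives
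$$
|\bar z_{k+1}-\bar z_k|\lesssim\frac RN+\frac{N}{R^7k^2}+\Big(\frac1{N^2}+\frac1{R^8k}\Big)|\bar z_k|.
$$
The coefficients of $|\bar z_k|$ sum to $o(1)$, because $\log N\le R^2$. Summing backward from $k_0$ yields $|\bar z_k|\lesssim R+N/(R^7k)$, and hence $r_k|\bar z_k|\lesssim R^{-3}$.

On $\{r_k|z|\le1/R\}$, the actual step has Lipschitz constant at most $1+O(R^2r_k/N+R^{-6}/k)$. The product of these constants over $k<k_0$ is $1+o(1)$. By induction, every trajectory with $|Y_0|\le R$ satisfies $|z_k-\bar z_k|\le4R$ and stays in this region.

*Pulling back to the source.* Write $U_k=T_{k-1}\circ\cdots\circ T_0$ and $P_k=\prod_{j\le k}\cos\Delta_j$. Points between $T_k(z_k)$ and $z_{k+1}$ have size $O(R+N/(R^7k))$, and so do their successive preimages under the maps $T_j$. By (18), the derivative of $U_{k+1}$ at the corresponding source points is $P_k(1+O(R^2r_k^2))$. The mean value theorem and (19) give
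$$
U_{k+1}^{-1}(z_{k+1})-U_k^{-1}(z_k)=\frac{\omega_kG_k(\bar z_k)}{P_k}+O(\omega_kRr_k\delta').
$$
The first term does not depend on $Y_0$, and $\sum_k\omega_kRr_k\lesssim R^{-5}$. Also, $U_1^{-1}(z_1)$ is $Y_0$ plus a constant. Hence, for some $a$, the output is $T(Y_0+a+O(R^{-5}\delta'))$ whenever $|Y_0|\le R$. The complementary event has probability at most $e^{-R^2/2}$, which proves the claim. ∎

### B.6 The Lower Bounds

**Proof of Theorem 3.3.** Suppose that $\rho$ is self-consistent, $K$-localized and satisfies (5). We will take $b\le\min\{b_0,1/10\}$, so that $w_0\ge1/4\ge\varepsilon$. If $C\ge(N-1)^2$, Proposition B.1 gives $h\le h_0$. Otherwise $N>R^4$, and the same bound holds.

Fix a small $\xi>0$ and put $E=\xi\delta+e^{-c_\xi R^2}$. After decreasing $c_\xi$ if necessary, Propositions B.3 and B.6 give, for large $R$ and some $a$,
$$
\sum_k\|f_k\|_\infty\le E,\qquad \sup_x\big|F^\rho(x)-\Phi(T^{-1}(x)-a)\big|\le E. \tag{20}
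$$
For an inactive cap, the second supremum is zero. Equations (9) and (11) also give
$$
\sup_x\big|F_R(x)-\Phi(T^{-1}(x))\big|\lesssim h+E. \tag{21}
$$

We first bound the shape error. Let $z_\pm=T^{-1}(\pm R/2)$. We have $F^\rho(R/2)=1-w_1$ and $F_R(R/2)=1-w_1+o(h)$. Hence
$$
|\Phi(z_+)-\Phi(z_+-a)|\lesssim h+E.
$$
For small $\xi$, (20) places $\Phi(z_+-a)$ in $[\varepsilon/2,1-\varepsilon/2]$. It follows that $\min\{|a|,1\}\lesssim h+E$. Combining (20) and (21) now gives $\delta\lesssim h+E$.

Take $b<c_\xi$, so that $e^{-c_\xi R^2}\le\xi h$ for large $R$. The implicit constants do not depend on $\xi$. For small $\xi$, we therefore obtain $\delta\lesssim h$ and $E\lesssim\xi h$. Fix $\xi$ so that $E<b_0h$.

Proposition B.5 and (20) now give
$$
\Phi(z_+)\ge1-w_1+b_0h>\Phi(z_+-a),\qquad \Phi(z_-)\le w_{-1}-b_0h<\Phi(z_--a).
$$
The first inequality forces $a>0$, and the second forces $a<0$. This is a contradiction. ∎

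**Proof of Corollary 3.4.** Apply Theorem 3.3 with $K=4$ and $\varepsilon=1/50$. A law violating either claimed bound is $4$-localized. By Cauchy–Schwarz,
$$
|\mathbb E_\rho f-\mathbb E_\pi f|\le\sqrt{\chi^2(\rho\|\pi)\operatorname{Var}_\pi f}.
$$
Take $f=\mathbf 1_{V_i}$ and $f=\mathbf 1_{V_0}-\mathbf 1_{V_i}$ for $i=\pm1$. For $u=(\frac15,\frac35,\frac15)$, an error below $1/5$ gives
$$
w_i\ge\frac15-\frac2{5\sqrt5}-o(1)>\frac1{50},\qquad w_0-w_i\ge\frac25-\frac4{5\sqrt5}-o(1)>0.
$$
For equal weights, an error below $b^2$ gives $w_i>1/50$ and $w_i-w_0\le b\sqrt{2/3}+o(1)<b$. In both cases (5) holds, contrary to the theorem. ∎

**Proof of Theorem 3.5.** Suppose that $\rho_0,\dots,\rho_n$ are all $K$-localized with outer weights at least $\varepsilon$, where $n\ge1$. Proposition B.1 applied to $\rho_1$ gives $h\le h_0$. All the laws are symmetric, so $a=0$ in every round.

Let $\delta_j$ be the shape error of $\rho_j$, and put $E_j=\xi\delta_j+e^{-c_\xi R^2}$. We show by induction that $\delta_j\le Lh$ and $w_1(\rho_j)\le w_0(\rho_j)+b_0$, for a constant $L=L(K,\varepsilon)\ge1$. Both hold at $j=0$, because the mode weights of $\pi_w$ differ from $w$ by $O(e^{-R^2/8})$.

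Suppose that $E_j\le b_0h$. By (21), the distribution functions of $\rho_{j+1}$ and $\pi_{w(\rho_j)}$ differ by $O(h)$. The mode weights therefore change by $O(h)$, and $\delta_{j+1}\le Lh$ for a constant $L$ independent of $\xi$. Proposition B.5 also gives
$$
w_{\pm1}(\rho_{j+1})\le w_{\pm1}(\rho_j)-b_0h.
$$
Choose $\xi\le b_0/(L+1)$ and then $b<\min\{c_\xi,b_0,1/10\}$. For large $R$, the bound $\delta_j\le Lh$ implies $E_j\le b_0h$, which closes the induction.

The outer weights decrease by at least $b_0h$ in each of the $n$ rounds. Thus $n\le1/(b_0h)\le N/(bR)$, and one of the two alternatives must occur by round $1+N/(bR)$. ∎
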